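# Kernel regression on closed Riemannian manifolds: asymptotic admissibility among nonnegative smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Pelletier's kernel regression estimator on a closed connected Riemannian manifold $M$ can be improved for all smooth regression functions at once. The competitors are arbitrary linear smoothers with nonnegative weights, and the criterion is the leading term of the mean integrated squared error. For a smooth positive design density, a continuous positive noise variance and a bandwidth of order $n^{-1/(d+4)}$, we give a necessary and sufficient condition. With the Epanechnikov kernel, no improvement exists unless $M$ is diffeomorphic to the two-sphere and the design density has exactly two critical points. On the two-sphere the answer is decided by a differential inequality, and every non-uniform von Mises–Fisher design allows an improvement.

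*Index Terms* **— Kernel regression, Riemannian manifolds, admissibility, design bias, conformal vector fields.**

## 1 Introduction

Directions, axes and rotations are regressors that live on compact manifolds without boundary. For such a manifold $M$ of dimension $d$, Pelletier [18] defined an estimator $r_n$ of Nadaraya–Watson type and computed its asymptotic mean integrated squared error (MISE). Recent work on this and related estimators provides finite sample bounds [1], confidence intervals and bandwidth selection [15].

If $r$ is the regression function and $f$ the design density, the leading bias of $r_n$ is proportional to

$$Lr=\Delta r+2\langle\nabla\log f,\nabla r\rangle .$$

The second term, the design bias, is commonly regarded as a defect; see [5] for a discussion. Fan [11] showed on the real line that local linear smoothing removes it at no cost in asymptotic variance and is superior in a pointwise minimax sense. Local linear estimators have since been developed on manifolds [4, 9]. A minimax comparison does not tell us whether the gain is realized for every $r$, because the two terms of $Lr$ may cancel. A closed manifold also has no boundary effects to tip the balance. Is there, then, a correction of $r_n$ that never increases the asymptotic MISE and sometimes lowers it?

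In this paper we answer this question in the class of all linear smoothers with nonnegative weights. The weights need not be local or derived from a kernel, and they may use the true design density. We assume that $M$ is connected, that $f$ is smooth and positive, that the noise variance is continuous and positive, and that the bandwidth has order $n^{-1/(d+4)}$. A kernel other than Epanechnikov's can always be improved, by the classical argument of [10]. For the Epanechnikov kernel, the answer depends on the topology of $M$:

i) If $M$ is not diffeomorphic to $S^2$, then $r_n$ is admissible for every design. Moreover, any competitor that does as well for all smooth $r$ is asymptotically equivalent to $r_n$.

ii) On $S^2$, with any metric, $r_n$ is inadmissible exactly when a first order differential inequality has a nonzero solution. This requires $f$ to have exactly two critical points.

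iii) When the inequality has such a solution, a single modification of $r_n$ is strictly better for every nonconstant smooth $r$.

Admissibility at a fixed sample size is classical for linear estimators of a normal mean [7] and for kernel density estimators [6]. Its connection with elliptic operators goes back to Brown [3]. We know of no earlier result on the present question. The proofs borrow from several sources: Courrège's description of operators satisfying the maximum principle [8], the stress-energy identity for harmonic maps [2], and Hopf's method of counting zeros of holomorphic objects [13]. The improvement on the round sphere comes from an integration by parts against a conformal field, as in the work of Kazdan and Warner [14].

Section 2 contains the definitions and two examples. In Section 3 we reduce the problem to one about vector fields, solve it for $d\neq2$ and for $d=2$, and deduce the admissibility criterion.

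## 2 Definitions and assumptions

Let $(M,g)$ be a smooth, closed and connected Riemannian manifold of dimension $d\ge1$, with distance $d_g$, volume measure $v_g$ and Laplacian $\Delta=\operatorname{div}\nabla$. We identify vectors with covectors and write $Zu=\langle Z,\nabla u\rangle$ for a vector field $Z$. Symmetric 2-tensors are ordered as quadratic forms.

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=r(X)+\varepsilon$. The law of $(X,\varepsilon)$ is fixed, while $r$ ranges over $C^\infty(M)$. The following assumptions are in force throughout:

(A1) $X$ has a positive density $f\in C^\infty(M)$ with respect to $v_g$;

(A2) $\mathbb E[\varepsilon|X]=0$, and $\sigma^2(p)=\mathbb E[\varepsilon^2|X=p]$ is continuous and positive;

(A3) the bandwidth $h=h_n$ is deterministic, is smaller than the injectivity radius, and satisfies $nh^{d+4}\to c\in(0,\infty)$;

(K) $K:\mathbb R_+\to\mathbb R_+$ is continuous, has support $[0,1]$, and $\int_{\mathbb R^d}K(|u|)du=1$.

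Put $\mu(K)=\int u_1^2K(|u|)du$ and $R(K)=\int K^2(|u|)du$. The Epanechnikov kernel is $K_0(t)=k_0(1-t^2)_+$, where $k_0$ is the normalizing constant. It satisfies

$$R(K_0)=k_0\big(1-d\,\mu(K_0)\big).\tag{1}$$

Fix a positive weight $w\in C^\infty(M)$, and set

$$\|u\|^2=\int_M|u|^2w\,dv_g,\qquad MISE(\hat r_n,r)=\mathbb E\|\hat r_n-r\|^2 .$$

The choice $w=1$ is the one made in [18], and $w=f$ gives the excess prediction error.

Let $\theta_p(q)$ be the volume density function, that is, the Jacobian of $\exp_p$ at $\exp_p^{-1}q$. It is symmetric in $p$ and $q$. For a continuous vector field $Z$, define

$$\omega_i(p)=\frac{1}{h^d\theta_p(X_i)}K\Big(\frac{d_g(p,X_i)}{h}\Big)e^{-\frac12\langle Z(p),\exp_p^{-1}X_i\rangle},\qquad r_n^Z(p)=\frac{\sum_i\omega_i(p)Y_i}{\sum_i\omega_i(p)},\tag{2}$$

with $\omega_i(p)=0$ when $d_g(p,X_i)>h$, and with $0/0=0$. Pelletier's estimator is $r_n=r_n^0$. We write

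$$V=2\nabla\log f,\qquad L=\Delta+V .$$

By Theorem 3.1 below, $r_n^V$ has no design bias, so it has the leading bias and variance of a local linear estimator. The idea of achieving this by a nonnegative reweighting appears in [12].

**Definition 2.1** A *nonnegative smoother* is a sequence of estimators $\hat r_n(p)=\sum_iW_{ni}(p)Y_i$, where each $W_{ni}(p)\geq0$ is a measurable function of $(p,X_1,\dots,X_n)$. It is *as good as* $r_n$ if

$$\limsup_{n\to\infty}\frac{MISE(\hat r_n,r)}{MISE(r_n,r)}\le1\quad\text{for all }r\in C^\infty(M).$$

It *dominates* $r_n$ if, in addition, the lower limit of this ratio is less than $1$ for some $r$. We call $r_n$ *admissible* if no nonnegative smoother dominates it.

For a vector field $\zeta$ on a surface, let $\mathcal D\zeta$ be the symmetric trace-free part of $\nabla\zeta$. Thus $\mathcal D\zeta=0$ means that $\zeta$ is conformal. The exceptional case is described by the following condition:

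(C) $d=2$, and there is a continuous vector field $\zeta\not\equiv0$ such that, in the sense of distributions,

$$\mathcal D\zeta+\zeta\otimes\zeta\le(\zeta\log f)\,g.\tag{3}$$

**Example 2.2** On the round sphere $S^2\subset\mathbb R^3$, let $f=e^{F(x_3)}$ with $F$ smooth and $F'>0$ on $[-1,1]$. Up to a rotation, this includes all non-uniform von Mises–Fisher densities. The field $\zeta=\epsilon\nabla x_3$ is conformal, and $\zeta\log f=\epsilon F'|\nabla x_3|^2\geq|\zeta|^2$ when $0<\epsilon\le\min F'$. Hence (C) holds.

**Example 2.3** Condition (C) fails by definition on the circle, on $S^d$ for $d\geq3$, and on $SO(3)$. By Theorem 3.4 it also fails, for every metric and design, on the two-torus and on the projective plane, the sample space of axial data.

## 3 Admissibility properties

Theorem 3.1 gives the risk of the estimators $r_n^Z$. Theorem 3.2 shows that an arbitrary nonnegative smoother can dominate $r_n$ only if a change in the first order part of $L$ reduces the integrated squared bias. Such changes are studied in Theorems 3.3 and 3.4, and the main result is Theorem 3.5.

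**Theorem 3.1 (MISE of $r_n^Z$.)** *For every continuous vector field $Z$ and every $r\in C^\infty(M)$,*

$$\lim_{n\to\infty} h^{-4}MISE(r_n^Z,r)=\frac{\mu(K)^2}{4}\|Lr-Zr\|^2+\Gamma,\qquad\Gamma=\frac{R(K)}{c}\int_M\frac{\sigma^2w}{f}\,dv_g.\tag{4}$$

For $Z=0$, $w=1$ and bounded responses, this is [18, Theorem 3.6].

**Proof**

All estimates are uniform in $p$. Put

$$\bar\omega=\frac1n\sum_i\omega_i,\qquad A=\frac1n\sum_i\omega_i\big(r(X_i)-r(p)\big),\qquad D=\frac1{n^2}\sum_i\omega_i^2\sigma^2(X_i).$$

Given the design, the mean squared error at $p$ is bounded by a constant, and it equals $(A^2+D)/\bar\omega^2$ when $\bar\omega>0$. Taylor expansion in normal coordinates gives $\mathbb E\bar\omega=f(p)+O(h)$ and

$$\mathbb EA=\tfrac12\mu(K)h^2f(p)(Lr-Zr)(p)+O(h^3),\qquad \operatorname{Var}A=O\Big(\frac{h^2}{nh^d}\Big),$$

$$\mathbb ED=\frac{R(K)f(p)\sigma^2(p)+o(1)}{nh^d}.$$

Both $\omega_i$ and its variance are $O(h^{-d})$. By Bernstein's inequality and (A3), the event $|\bar\omega-\mathbb E\bar\omega|>h$ has probability at most $2e^{-c'/h^2}$ for some $c'>0$. Since $A^2+D=O(h^{-2d})$, this event is negligible. The mean squared error at $p$ is therefore $f(p)^{-2}\,\mathbb E(A^2+D)+o(h^4)$, and integration gives (4). □

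Call a square integrable vector field $Z$ *improving* if

$$\|Lr-Zr\|\le\|Lr\|\quad\text{for all }r\in C^\infty(M).$$

**Theorem 3.2 (Reduction to vector fields.)** *Let $K=K_0$, and suppose that $0$ is the only improving field. If a nonnegative smoother $\hat r_n$ is as good as $r_n$, then for every $r\in C^\infty(M)$,*

$$\frac{MISE(\hat r_n,r)}{MISE(r_n,r)}\to1\qquad\text{and}\qquad\mathbb E\|\hat r_n-r_n\|^2=o(h^4).\tag{5}$$

**Proof**

Write $\mu=\mu(K_0)$, and define

$$\nu_{n,p}=\mathbb E\sum_iW_{ni}(p)\delta_{X_i},\qquad B_nr(p)=\frac{2}{\mu h^2}\Big(\int r\,d\nu_{n,p}-r(p)\Big),$$

$$\Gamma_n=h^{-4}\int_M\mathbb E\sum_iW_{ni}^2(p)\sigma^2(X_i)\,w(p)\,dv_g(p).$$

For large $n$ the risk at $r=1$ is finite, so $\nu_{n,p}$ is a finite measure for almost every $p$. Conditioning on the design and using Jensen's inequality, we get

$$h^{-4}MISE(\hat r_n,r)\geq\frac{\mu^2}{4}\|B_nr\|^2+\Gamma_n.\tag{6}$$

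Compare this with (4), first at $r=0$ and then at $tr$ with $t\to\infty$. This gives

$$\limsup\Gamma_n\le\Gamma,\qquad\limsup\|B_nr\|\le\|Lr\|\quad\text{for all }r.\tag{7}$$

In particular $\|B_n1\|\to0$. We show that every subsequence has a further subsequence along which $\liminf\Gamma_n\geq\Gamma$ and $B_nr\to Lr$ weakly in $L^2$ for all $r$.

*The limit operator.*

By Nash's theorem [16], every smooth closed Riemannian manifold admits a smooth isometric embedding in a Euclidean space. So we may assume that $M\subset\mathbb R^m$. Let $\Sigma$ be the closure in $M\times M\times S^{m-1}$ of the set of triples $(p,q,(q-p)/|q-p|)$ with $p\neq q$. The added points have the form $(p,p,e)$, with $e$ a unit vector of $T_pM$. For smooth $r$, put

$$\tau r=\frac{r(q)-r(p)-\langle\nabla r(p),q-p\rangle}{|q-p|^2}.$$

The second fundamental form of $M$ is orthogonal to $\nabla r(p)$. Hence $\tau r$ extends continuously to $\Sigma$, with value $\frac12\nabla^2r(e,e)$ at $(p,p,e)$.

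Let $b_n(p)$ be the projection on $T_pM$ of $\frac{2}{\mu h^2}\int(q-p)\nu_{n,p}(dq)$. Regard $\Pi_{n,p}=\frac2{\mu h^2}|q-p|^2\nu_{n,p}(dq)$ as a measure on $\Sigma$. Then

$$B_nr(p)=r(p)B_n1(p)+\langle b_n(p),\nabla r(p)\rangle+\int\tau r\,d\Pi_{n,p}.$$

The field $b_n$ and the mass $\Pi_{n,p}(\Sigma)$ are linear combinations, with bounded coefficients, of $B_n1$, $B_nx_1,\dots,B_nx_m$ and $B_n|x|^2$. By (7), both are bounded in $L^2$.

Along a subsequence, $b_n$ therefore converges weakly in $L^2$ to a field $b$, and the measures $\Pi_{n,p}\,dv_g(p)$ converge weakly on the compact set $\Sigma$. The first marginal of the limit has a density in $L^2$, so the limit disintegrates as $\Pi_p\,dv_g(p)$. For every continuous $G$ on $\Sigma$, the functions $p\mapsto\int G\,d\Pi_{n,p}$ are bounded in $L^2$, and hence converge weakly in $L^2$ to $p\mapsto\int G\,d\Pi_p$.

Put $a(p)=\frac12\int_{\{q=p\}}e\otimes e\,d\Pi_p$, and let $J_p$ be the measure $|q-p|^{-2}\Pi_p$ on $\{q\neq p\}$. We have shown that $B_nr$ converges weakly to

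$$Br(p)=\langle b,\nabla r\rangle+\langle a,\nabla^2r\rangle+\int\big(r(q)-r(p)-\langle\nabla r(p),q-p\rangle\big)J_p(dq).\tag{8}$$

By (7),

$$\|Br\|\le\|Lr\|.\tag{9}$$

Adding the squared inequalities for the real and imaginary parts extends (9) to complex valued $r$.

*Upper bound on $a$.*

Let $\phi\geq0$ and $\psi$ be smooth real functions, and let $\lambda>0$. By (8),

$$\operatorname{Re}\big(e^{-i\lambda\psi}B(\phi e^{i\lambda\psi})\big)=B\phi-\lambda^2\phi\,a(\nabla\psi,\nabla\psi)-\int\phi(q)\big[1-\cos\lambda(\psi(q)-\psi(p))\big]J_p(dq).\tag{10}$$

The integral is nonnegative, so

$$0\le\lambda^2\phi\,a(\nabla\psi,\nabla\psi)\le|B(\phi e^{i\lambda\psi})|+|B\phi|.$$

Take norms, use (9), divide by $\lambda^2$ and let $\lambda\to\infty$. The result is

$$\|\phi\,a(\nabla\psi,\nabla\psi)\|\le\|\phi|\nabla\psi|^2\|.$$

Since $\phi$ is arbitrary, $a(\nabla\psi,\nabla\psi)\le|\nabla\psi|^2$ almost everywhere. Letting $\psi$ run through the linear forms on $\mathbb R^m$ with rational coefficients, we obtain $a\le g$ almost everywhere.

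*Lower bound on $a$.*

Fix $p$ and put $\ell(q)=\frac{\sigma^2(p)}{nh^df(p)}K_0(d_g(p,q)/h)$. We have

$$W_{ni}^2\sigma^2(X_i)\geq2W_{ni}\ell(X_i)-\frac{\ell^2(X_i)}{\sigma^2(X_i)}.$$

Summing over $i$ and taking expectations gives, uniformly in $p$,

$$\mathbb E\sum_iW_{ni}^2\sigma^2(X_i)\geq\frac{\sigma^2(p)}{nh^df(p)}\Big(2\int K_0\Big(\frac{d_g(p,q)}h\Big)\nu_{n,p}(dq)-R(K_0)+o(1)\Big).\tag{11}$$

For $h\le\delta$ we have $K_0(t/h)\geq k_0(1-\min(t,\delta)^2/h^2)$. The integral in (11) is therefore at least

$$k_0\Big(\nu_{n,p}(M)-\frac\mu2\int G_\delta\,d\Pi_{n,p}\Big),\qquad G_\delta=\frac{\min(d_g(p,q),\delta)^2}{|q-p|^2}.$$

The function $G_\delta$ extends continuously to $\Sigma$, and it decreases to the indicator of $\{q=p\}$ as $\delta\downarrow0$. Moreover $\nu_{n,p}(M)\to1$ in $L^2$, and $\Pi_p\{q=p\}=2\operatorname{tr}a(p)$. Integrate (11), let $n\to\infty$, and then let $\delta\to0$. Using (1), we find

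$$\liminf\Gamma_n\geq\Gamma+\frac{2k_0\mu}{c}\int_M(d-\operatorname{tr}a)\frac{\sigma^2w}{f}\,dv_g .$$

Together with $a\le g$ and (7), this shows that $a=g$ almost everywhere and that $\Gamma_n\to\Gamma$.

*The drift and the nonlocal part.*

For smooth real $\psi$, put

$$N_\lambda(p)=\int\big[1-\cos\lambda(\psi(q)-\psi(p))\big]J_p(dq),\qquad I_\lambda=\operatorname{Im}\big(e^{-i\lambda\psi}Be^{i\lambda\psi}\big).$$

By (10) with $\phi=1$ and $a=g$, and by direct calculation for $L$,

$$|Be^{i\lambda\psi}|^2=(\lambda^2|\nabla\psi|^2+N_\lambda)^2+I_\lambda^2,\qquad|Le^{i\lambda\psi}|^2=\lambda^4|\nabla\psi|^4+\lambda^2(L\psi)^2.$$

The terms in $\lambda^4$ cancel in (9). Dropping $N_\lambda^2$, we are left with

$$\int_M\big(2|\nabla\psi|^2N_\lambda+\lambda^{-2}I_\lambda^2\big)w\,dv_g\le\|L\psi\|^2.\tag{12}$$

Call $\psi$ *separating* if $J_p\{q:\psi(q)=\psi(p)\}=0$ for almost every $p$. The measure $J_p(dq)dv_g(p)$ is $\sigma$-finite and is carried by $\{p\neq q\}$. By Fubini's theorem, for any smooth $\psi$, the function $\psi+\langle\xi,\cdot\rangle$ is separating for almost every $\xi\in\mathbb R^m$.

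Let $\kappa(p)\in[0,\infty]$ be the total mass of $J_p$, and let $\psi$ be separating. Average (12) over $\lambda\in[\Lambda,2\Lambda]$ and let $\Lambda\to\infty$. The average of $1-\cos\lambda s$ tends to $1$ for every $s\neq0$, so Fatou's lemma gives

$$2\int_M\kappa|\nabla\psi|^2w\,dv_g\le\|L\psi\|^2.$$

Apply this to $m$ linearly independent separating linear forms. The sum of their squared gradients has a positive lower bound on $M$, so $\kappa$ is integrable. We may thus rewrite (8) as

$$Br(p)=Lr(p)-Zr(p)+\int\big(r(q)-r(p)\big)J_p(dq)$$

with an integrable vector field $Z$. It follows that $|I_\lambda-\lambda(L\psi-Z\psi)|\le\kappa$. Averaging (12) again, and now keeping both terms, we obtain

$$\|L\psi-Z\psi\|^2+2\int_M\kappa|\nabla\psi|^2w\,dv_g\le\|L\psi\|^2.\tag{13}$$

Separating functions are dense in $C^\infty(M)$, so one more application of Fatou's lemma extends (13) to all smooth $\psi$. Taking linear forms shows that $Z\in L^2$. Hence $Z$ is improving, and $Z=0$ by hypothesis. Then (13) forces $\kappa=0$, that is, $B=L$.

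*Proof of Eq. (5).*

We now know that $B_nr\to Lr$ weakly and $\Gamma_n\to\Gamma$ along the whole sequence. By (4) and (6), the lower limit of the ratio of risks is at least $1$. This proves the first assertion.

By convexity, the nonnegative smoother $\bar r_n=(\hat r_n+r_n)/2$ is also as good as $r_n$, so the first assertion applies to it too. The second assertion follows from the identity

$$\tfrac14\mathbb E\|\hat r_n-r_n\|^2=\tfrac12MISE(\hat r_n,r)+\tfrac12MISE(r_n,r)-MISE(\bar r_n,r).\qquad\square$$

It remains to find the improving fields. For $Z\in L^2$ and a smooth symmetric 2-tensor $T$, put

$$Q_Z(T)=\int_M\Big(T(Z,Z)-2T(Z,V)+\langle Z,\nabla\operatorname{tr}T-2\operatorname{div}T\rangle\Big)w\,dv_g.\tag{14}$$

When $T=\nabla\psi\otimes\nabla\psi$, differentiation gives the stress-energy identity $2\operatorname{div}T-\nabla\operatorname{tr}T=2\Delta\psi\,\nabla\psi$. Therefore

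$$Q_Z(\nabla\psi\otimes\nabla\psi)=\|L\psi-Z\psi\|^2-\|L\psi\|^2.\tag{15}$$

By Nash's theorem applied to $(M,T)$, every smooth positive definite $T$ is a finite sum $\sum_j\nabla\psi_j\otimes\nabla\psi_j$. Since $Q_Z$ is linear, and a semidefinite $T$ is the limit of $T+\epsilon g$, we conclude that

$$Z\text{ is improving}\iff Q_Z(T)\le0\text{ for all smooth }T\geq0.\tag{16}$$

**Theorem 3.3 (Dimension other than two.)** *Let $d\neq2$. There are finitely many $\psi_j\in C^\infty(M)$ such that, for every square integrable field $Z$,*

$$\sum_j\|L\psi_j-Z\psi_j\|^2=\sum_j\|L\psi_j\|^2+\int_Mf^{4/(d-2)}|Z|^2w\,dv_g.\tag{17}$$

*In particular, $0$ is the only improving field.*

**Proof**

Take $T=\rho g$ with $\rho=f^{4/(d-2)}$. Then $\nabla\operatorname{tr}T-2\operatorname{div}T=(d-2)\nabla\rho=2\rho V$, so the terms of (14) that are linear in $Z$ cancel. Write $T=\sum_j\nabla\psi_j\otimes\nabla\psi_j$ and sum (15) over $j$. □

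The same conformal factor occurs for weighted harmonic immersions [17, Proposition 1.4]. Identity (17) has a Bayesian meaning. If $r=\sum_j\xi_j\psi_j$ with independent standard normal coefficients, then the average of the limiting risk (4) is minimized by leaving the design bias untouched.

**Theorem 3.4 (Surfaces.)** *Let $d=2$. A nonzero improving field exists if and only if (C) holds. In that case:*

*(a) $M$ is diffeomorphic to $S^2$, and $f$ has exactly two critical points;*

*(b) there is a continuous improving field $Z$ such that $Zr\not\equiv0$ for every nonconstant $r\in C^\infty(M)$.*

**Proof**

*The differential inequality.*

Given $Z\in L^2$, write $wZ=f^2\zeta$. Let $\odot$ denote the symmetrized tensor product. Since $\nabla f^2=f^2V$,

$$\mathcal D(wZ)=f^2\big(\mathcal D\zeta+\zeta\odot V-(\zeta\log f)g\big).$$

In dimension two, integration by parts turns the last term of (14) into $2\int\langle\mathcal D(wZ),T\rangle dv_g$, understood as a distributional pairing. With $\beta=f^2/(2w)$, we obtain

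$$Q_Z(T)=2\int_Mf^2\big\langle\mathcal D\zeta+\beta\,\zeta\otimes\zeta-(\zeta\log f)g,\;T\big\rangle\,dv_g .$$

By (16), $Z$ is improving if and only if

$$\mathcal D\zeta+\beta\,\zeta\otimes\zeta\le(\zeta\log f)g.\tag{18}$$

The function $\beta$ lies between two positive constants. Hence a sufficiently small positive multiple of a solution of (18) solves (3), and conversely. It is thus enough to study a nonzero square integrable solution $\zeta$ of (3).

*Regularity.*

The distribution $P=(\zeta\log f)g-\mathcal D\zeta-\zeta\otimes\zeta$ is nonnegative, so it is a tensor valued measure dominated by its trace. This trace is the integrable function $2\zeta\log f-|\zeta|^2$. Hence $P$ and $\mathcal D\zeta$ are integrable functions, and (3) holds almost everywhere. The two eigenvalues of $\mathcal D\zeta$ are opposite, so, in operator norm,

$$|\mathcal D\zeta|\le\zeta\log f,\qquad|\zeta|^2\le2\,\zeta\log f.\tag{19}$$

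In particular $|\zeta|\le2|\nabla\log f|$, and $|\mathcal D\zeta|\le C|\zeta|$ for a constant $C$.

We now use the similarity principle [19], whose short proof we recall. On a disc with isothermal coordinate $z=x+iy$, write $\zeta=\zeta^1\partial_x+\zeta^2\partial_y$ and $H=\zeta^1+i\zeta^2$. The eigenvalues of $\mathcal D\zeta$ are $\pm|\partial_{\bar z}H|$, so $\partial_{\bar z}H=\alpha H$ for a bounded function $\alpha$. The Cauchy transform $s$ of $\alpha$ is continuous and satisfies $\partial_{\bar z}s=\alpha$. Both $s$ and $H$ are bounded, and both belong locally to $W^{1,2}$ by ellipticity of $\partial_{\bar z}$. The product rule and Weyl's lemma then show that $e^{-s}H$ is holomorphic.

Thus $\zeta$ has a continuous version, which proves the equivalence with (C). Since $M$ is connected and $\zeta\not\equiv0$, the same representation shows that the zeros of $\zeta$ are isolated and have positive indices.

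*Proof of (a).*

By continuity, the second inequality in (19) holds everywhere, so $\zeta$ vanishes at each critical point of $f$. The Poincaré–Hopf theorem, which does not require orientability, gives

$$2\le\#\{\nabla f=0\}\le\#\{\zeta=0\}\le\chi(M)\le2 .$$

Hence $\chi(M)=2$, so $M$ is diffeomorphic to $S^2$. Moreover the only critical points of $f$, and the only zeros of $\zeta$, are the minimum $p_-$ and the maximum $p_+$ of $f$.

*Proof of (b).*

A small positive multiple $Z$ of $f^2\zeta/w$ is continuous and improving. Suppose that $Zr\equiv0$, and let $p\neq p_-$. By Peano's theorem and compactness, $\zeta$ has an integral curve $\gamma:[0,\infty)\to M$ starting at $p$. By (19),

$$\frac{d}{dt}\log f(\gamma(t))\geq\tfrac12|\zeta(\gamma(t))|^2 .$$

Since $\log f$ is bounded, $\gamma$ accumulates at a zero of $\zeta$. This zero is $p_+$, because $f\circ\gamma\geq f(p)>f(p_-)$. As $r$ is constant along $\gamma$, we get $r(p)=r(p_+)$. Thus $r$ is constant. □

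**Theorem 3.5 (Admissibility of $r_n$.)** *Assume (A1)–(A3) and (K). The estimator $r_n$ is admissible if and only if $K=K_0$ and (C) fails. Moreover:*

*(a) If $K=K_0$, and either $M$ is not diffeomorphic to $S^2$ or $f$ has more than two critical points, then $r_n$ is admissible.*

*(b) If $r_n$ is admissible, then every nonnegative smoother as good as $r_n$ satisfies (5).*

*(c) If (C) holds, there is a continuous field $Z$ such that $\lim MISE(r_n^Z,r)/MISE(r_n,r)$ is less than $1$ for every nonconstant $r\in C^\infty(M)$, and equals $1$ for constant $r$.*

**Proof**

Suppose first that (C) holds, and take $Z$ as in Theorem 3.4(b). Then

$$\|Lr-\tfrac12Zr\|^2=\tfrac12\|Lr\|^2+\tfrac12\|Lr-Zr\|^2-\tfrac14\|Zr\|^2\le\|Lr\|^2-\tfrac14\|Zr\|^2 .$$

By (4), the field $Z/2$ satisfies (c), and $r_n$ is inadmissible.

Suppose next that $K\neq K_0$. We follow Epanechnikov's argument. Choose $\eta>0$ with $\eta^2\mu(K_0)=\mu(K)$, and put $K_\eta=\eta^{-d}K_0(\cdot/\eta)$. With integrals taken over $\mathbb R^d$, Eq. (1) gives

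$$\int KK_\eta\geq\eta^{-d}k_0\big(1-d\mu(K)/\eta^2\big)=\eta^{-d}R(K_0)=\int K_\eta^2 .$$

Hence $R(K)-\eta^{-d}R(K_0)\geq\int(K-K_\eta)^2$. The right side is positive, since $K=K_\eta$ would force $\eta=1$ by comparison of supports. By (4), the estimator with kernel $K_0$ and bandwidth $\eta h$ has the same bias term as $r_n$ and a smaller variance term. So it dominates $r_n$.

Finally, let $K=K_0$ and suppose that (C) fails. By Theorems 3.3 and 3.4, the only improving field is $0$. Theorem 3.2 then gives admissibility and (b). Statement (a) follows from Theorem 3.4(a). □

On the sphere, a sufficiently concentrated design with two nondegenerate critical points always makes $r_n$ inadmissible.

**Corollary 3.6** *Let $M$ be diffeomorphic to $S^2$, with any smooth metric, and let $K=K_0$. Let $u\in C^\infty(M)$ have exactly two critical points, both nondegenerate, and let $f$ be proportional to $e^{tu}$ with $t>0$. There is $t^*\in[0,\infty)$ such that $r_n$ is admissible for $t<t^*$ and inadmissible for $t>t^*$. If no nonzero conformal field $\zeta$ satisfies $\zeta u\geq0$ everywhere, then $t^*>0$.*

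**Proof**

By (19), a solution of (3) satisfies $\zeta u\geq0$, so it remains a solution when $t$ increases. Let $t^*$ be the infimum of the values of $t$ for which (C) holds.

To see that $t^*<\infty$, take the field $x\partial_x+y\partial_y$ in a small isothermal chart centered at the minimum of $u$, and the field $-x\partial_x-y\partial_y$ in such a chart centered at the maximum. Patch these with $\nabla u$ by a partition of unity. The resulting smooth field $\zeta$ satisfies $\zeta u>0$ away from the critical points. Near them, $\mathcal D\zeta=0$, and $|\zeta|^2\le C\zeta u$ by nondegeneracy. Thus (3) holds for large $t$.

If $t^*=0$, take nonzero solutions $\zeta_k$ for a sequence $t_k\to0$, and rescale them to have unit $L^2$ norm. The inequality $|\mathcal D\zeta_k|\le t_k\,\zeta_ku$ is preserved by the rescaling. Since $\mathcal D$ is elliptic, the $\zeta_k$ are bounded in $W^{1,2}$. By Rellich's theorem, a subsequence converges in $L^2$ to a nonzero field $\zeta$ with $\mathcal D\zeta=0$ and $\zeta u\geq0$. □

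## 4 Concluding remarks

**Remark 4.1** Both $t^*=0$ and $t^*>0$ occur on the round sphere, so having two critical points is not sufficient for (C). Example 2.2 gives $t^*=0$ for $u=x_3$.

For the other case, let $u=x_3\circ\Phi$, where the diffeomorphism $\Phi$ is the identity outside a small disc away from the poles and turns a smaller concentric disc through the angle $\pi$. A conformal field with $\zeta u\geq0$ must vanish at both poles, since they are nondegenerate critical points. Hence $\zeta=c_1\nabla x_3+c_2\partial_\vartheta$, where $\vartheta$ is the longitude. Near the poles we get $c_1\geq0$, and at the center of the disc we get $c_1\le0$. Then $c_2\partial_\vartheta u$ is nonnegative and has zero mean on each parallel, so it vanishes. As $u$ is not rotation invariant, $\zeta=0$. We do not have a formula for $t^*$ in general.

**Remark 4.2** For a nonconstant $f$ and any kernel satisfying (K), the estimator $r_n^V$ is as good as $r_n$ only if (C) holds. This does happen for a von Mises–Fisher design on the round $S^2$ with $w=1$. There $V$ is conformal, so

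$$\int\Delta r\,Vr\,dv_g=-\int\mathcal DV(\nabla r,\nabla r)\,dv_g=0,$$

and therefore $\|Lr\|^2=\|\Delta r\|^2+\|Vr\|^2$.

With the kernel $K_0$, the estimator $r_n^V$ is itself admissible on every $M$. Indeed, the proofs of Theorem 3.2 and of (16) remain valid with $r_n^V$ in place of $r_n$ and $\Delta$ in place of $L$. The term in $V$ then disappears from (14), and $Q_Z(g)=\int|Z|^2w\,dv_g$.

**Remark 4.3** The criterion of Theorem 3.5 does not involve the noise variance, the weight $w$ or the bandwidth constant $c$. It does depend on the class of competitors. With signed weights, $\frac43$ of the estimator at bandwidth $\eta h$ minus $\frac13$ of the estimator at bandwidth $2\eta h$ has no bias of order $h^2$, and it beats $r_n$ for every smooth $r$ once $\eta$ is large. Our results make no claim about weights that depend on the responses, or about admissibility at a fixed sample size.
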